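# Minimax Optimality of Lloyd's Algorithm Under Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lloyd's algorithm is often run on estimated coordinates, so that each input point is a sample from a mixture plus an error of unknown structure. We study $n$ samples from a $K$-component sub-Gaussian mixture in $\mathbb R^r$ with separation $\Delta$ and noise level $\sigma$, each displaced arbitrarily by at most $\epsilon$. Shen, Patel, Bhamidi, Pipiras and Liu bounded the misclustering rate by $\max\{\mathrm e^{-\Delta^2/16\sigma^2},\mathrm e^{-\Delta^2/8\epsilon\sigma}\}$ when $\epsilon/\Delta$ is small. We show that the correct exponent is $(\Delta-4\epsilon)^2/8\sigma^2$, for perturbations up to the breakdown point $\Delta/4$. A further term of order $K\tau/n$ appears once $\tau=\epsilon^2\sigma^2r/\Delta^4$ exceeds a constant. We prove that no clustering method avoids either term. Our separation condition is logarithmic in the number of clusters and in their imbalance, which improves the known guarantees for Lloyd's algorithm even without perturbations. We also give initializers and consequences for estimated embeddings.

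## 1 Introduction

The points passed to a clustering routine are frequently the output of an earlier computation, such as a spectral embedding or a factor estimate. The errors made by that computation depend on the whole sample, and often all that is known about them is a uniform bound. It is natural to ask how much accuracy such errors cost, and whether Lloyd's algorithm [13] loses more than it must.

Much is known for unperturbed data. Let $\alpha$ be the smallest cluster proportion. Lu and Zhou [14] proved an exponentially small misclustering rate when $\Delta^2/\sigma^2\gtrsim (K/\alpha)(1+Kr/n)$, and a minimax lower bound with exponent $\Delta^2/8\sigma^2$. For Gaussian clusters of comparable size, Gao and Zhang [7] showed that Lloyd's algorithm attains this exponent when $\Delta^2/\sigma^2\gg K^2(1+Kr/n)$. They also showed that an idealized step, started from the true labels, needs only $\Delta^2/\sigma^2\gg\log K+Kr/n$. Logarithmic separation is known to suffice for other procedures on Gaussian mixtures, namely EM [11, 16] and the global $k$-means optimum [5]. In very high dimension Lloyd's algorithm can fail even on easy instances [12].

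Shen, Patel, Bhamidi, Pipiras and Liu [17] extended the analysis of [14] to samples that are each displaced by at most $\epsilon$. Their Theorem 3.1, quoted in the abstract, is the result we improve. Their accompanying lower bound has an effective separation of at least $\Delta-\epsilon$ and does not match it. Other work treats added outliers through trimmed means [10], and perturbations of all points through robust low-dimensional projections [1]. For a different adversary, which may only move points towards their own centers, Awasthi and Vijayaraghavan [2] obtained nearly matching upper and lower bounds on the number of misclustered points. Their polynomial error is the closest precedent for our term $K\tau/n$.

### 1.1 Informal description of our results

(a) **A sharp guarantee for Lloyd's algorithm.** From a suitable start, the expected misclustering rate is at most of order
$$
K\exp\Big(-(1-\eta)\frac{(\Delta-4\epsilon)^2}{8\sigma^2}\Big)+\frac{K\tau}{n}\,\mathbb I\{\tau\gtrsim1\}
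$$
for any fixed $\eta>0$, apart from a failure probability that is exponentially small in $n\alpha$. Two iterations suffice when $\Delta^2\ge\sigma^2r$.

(b) **Weaker conditions.** We need only $\Delta^2/\sigma^2\gtrsim\log(1/\alpha)+r/(n\alpha)$ for the noise, and $\epsilon$ may approach $\Delta/4$. The numerical constants in the main condition are optimal for Lloyd's algorithm.

(c) **Matching lower bounds.** Every estimator incurs both terms in (a). With known centers, the nearest-center rule would have effective separation $\Delta-2\epsilon$. Having to learn the centers therefore doubles the loss in separation.

(d) **Initialization and applications.** Two data-driven initializers meet our requirements, which determines the minimax exponent. The bounds apply directly to estimated embeddings.

### 1.2 Organization of the paper

Section 2 describes the model, Section 3 states the results, and Section 4 gives applications. Section 5 explains the arguments. Appendices A, B and C prove the upper bound, the lower bounds and the initialization results.

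### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. A centered vector $\xi$ is $\mathrm{subG}(\sigma^2)$ if $\mathbb E\,\mathrm e^{\langle a,\xi\rangle}\le \mathrm e^{\sigma^2\|a\|^2/2}$ for all $a$. Its coordinates need not be independent. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The mean of the $y_i$ over a set $J$ is $\bar y_J$.

## 2 Clustering Model

### 2.1 Perturbed sub-Gaussian mixtures

Fix $K\ge2$, centers $\mu_1,\dots,\mu_K\in\mathbb R^r$ and labels $z\in[K]^n$. We observe
$$
y_i=y_i^*+e_i,\qquad y_i^*=\mu_{z_i}+w_i,\qquad \|e_i\|\le\epsilon,\qquad i\in[n].
$$
The $w_i$ are independent, centered and $\mathrm{subG}(\sigma^2)$, with $\sigma>0$. The $e_i$ may depend on the parameters, on all of the $w_i$, and on further randomness.

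Let $\mathcal C_k=\{i:z_i=k\}$ and $n_k=|\mathcal C_k|$. Throughout, $\Delta$ and $\alpha$ are positive numbers with
$$
\min_{g\ne h}\|\mu_g-\mu_h\|\ge\Delta,\qquad \min_k n_k\ge N:=n\alpha .
$$

### 2.2 Lloyd's algorithm

Given centers $\hat\mu^{(s)}_k$, the label $\hat z_i^{(s+1)}$ is the index of a center nearest to $y_i$, with ties broken arbitrarily. The new center $\hat\mu_k^{(s+1)}$ is the mean of the points with new label $k$. No cluster becomes empty on the events considered below.

## 3 Main Results

### 3.1 Setup and error metrics

The misclustering rate and the initial center error are
$$
A(\hat z,z)=\min_{\pi\in S_K}\frac1n\sum_i\mathbb I\{\hat z_i\ne\pi(z_i)\},\qquad A_s=A(\hat z^{(s)},z),\qquad \Gamma_0=\max_k\frac{\|\hat\mu^{(0)}_k-\mu_k\|}{\Delta}.
$$
We also use the weighted count $L_s=\Delta^{-1}\sum_i\|\mu_{\hat z_i^{(s)}}-\mu_{z_i}\|$, which satisfies $L_s\ge nA_s$. The conditions involve
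$$
\ell=\sigma\sqrt{2\log(K/\alpha)},\qquad \kappa=\frac{\sigma^2r}{N\Delta^2},\qquad \tau=\frac{\epsilon^2\sigma^2r}{\Delta^4}.
$$
Since $K\le1/\alpha$, we have $\ell\le2\sigma\sqrt{\log(1/\alpha)}$.

### 3.2 Misclustering guarantees for Lloyd's algorithm

Fix $\eta\in(0,1/2)$, and let $C=C(\eta)$ be a sufficiently large constant. We assume
$$
N\ge C,\qquad \Delta\ge C\sigma,\qquad \kappa\le 1/C, \tag{A1}
$$
$$
2\epsilon+\ell\le(\tfrac12-\eta)\Delta, \tag{A2}
$$
$$
K\tau\le N/C. \tag{A3}
$$
The initialization may depend on the data. It must satisfy one of two conditions.

**(I1)** $\Gamma_0\le\Gamma$, where $\Gamma$ is nonrandom and
$$
m_0:=(\tfrac12-\Gamma)\Delta-\epsilon\ \ge\ \max\Big\{(1+\eta)\ell,\ C\sigma,\ C\sigma\Gamma\sqrt{Kr/N}\Big\}.
$$

**(I2)** The initial centers are the cluster means of a labeling $\hat z^{(0)}$ with $L_0\le N/C$. In this case put $m_0=\Delta/2$.

Define
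$$
\lambda=K\exp\Big(-(1-\eta)\frac{(\Delta-4\epsilon)^2}{8\sigma^2}\Big),\qquad \chi=\frac{CK\tau}{n}\,\mathbb I\{C\tau>1\},
$$
$$
p_0=15\exp\Big(-\frac{Nm_0^2}{C\sigma^2}\Big),\qquad s_0=1+\frac{\log N}{\log(1/\kappa)}.
$$

**Theorem 3.1 (Sharp bound for perturbed Lloyd).** Assume (A1)–(A3), and fix one of the conditions (I1), (I2). For each integer $t\ge\max\{1,n\chi\}$ there is an event, determined by $w_1,\dots,w_n$ and of probability at least
$$
1-12\Big(\frac{\mathrm en\lambda}{t}\Big)^t-p_0,
$$
on which $nA_s<t$ for all $s\ge s_0$. This holds simultaneously for all perturbations and all initializations satisfying the chosen condition. Consequently,
$$
\mathbb E\sup_{s\ge s_0}A_s\le 71\lambda+\chi+p_0 .
$$

If $m_0$ is a fixed fraction of $\Delta$ and $N$ is a large enough constant, then $p_0\le\lambda$. If $\Delta^2\ge\sigma^2r$, then $s_0\le2$.

**Remark 3.1 (Comparison with [17]).** The hypotheses compare as follows.

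| | Theorem 3.1 of [17] | Theorem 3.1 above |
|---|---|---|
| Noise | $\Delta^2/\sigma^2\gtrsim K/\alpha+K^2r/N$ | $\Delta^2/\sigma^2\gtrsim\log(1/\alpha)+r/N$ |
| Perturbation | $\epsilon\lesssim\Delta\sqrt{\alpha/K}$ | up to $\Delta/4$, by (A2) |
| Interaction | $\tau\lesssim1/r$ | $\tau\lesssim N/K$, with $\chi=0$ if $\tau\le1/C$ |
| Cluster size | $N\gtrsim K\log n$ | $N\gtrsim1$ |
| Largest center distance | $O(\Delta)$ | unrestricted |
| Iterations | $4\log n$ | $s_0$ |

With sufficiently large constants, the hypotheses of [17] imply (A1)–(A3) and $\chi=0$. Their condition on $\Gamma_0$ contains a term $1/\rho_\sigma=(\sigma/\Delta)\sqrt{(n+Kr)/N}$, and it implies (I1) once that term is multiplied by a constant. Theorem 3.1 then gives $A_s\le \mathrm e^{-\Delta^2/9\sigma^2}$ with high probability. In particular, the term $\mathrm e^{-\Delta^2/8\epsilon\sigma}$, which dominates their bound when $\epsilon>2\sigma$, can be removed.

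**Remark 3.2 (Unperturbed data).** Let $\epsilon=0$, $\alpha\asymp1/K$ and $n/K\to\infty$. The initialization condition of [7, Theorem 4.1] implies (I2). Under it, Lloyd's algorithm thus attains $\exp(-(1+o(1))\Delta^2/8\sigma^2)$ as soon as $\Delta^2/\sigma^2\gg\log K+Kr/n$. This replaces the requirement $\Delta^2/\sigma^2\gg K^2(1+Kr/n)$ of that theorem, and allows sub-Gaussian noise.

### 3.3 Lower bounds

Let $\mathcal R=\inf_{\hat z}\sup\mathbb E\,A(\hat z,z)$. The supremum is over all centers, labels, noise laws and perturbations allowed in Section 2.1, for given $n,K,r,\alpha,\Delta,\sigma,\epsilon$.

**Theorem 3.2 (Minimax lower bounds).** Let $n\ge6K$, $\alpha\le1/(2K)$ and $\epsilon\le\Delta/4$.

(a) In every dimension,
$$\mathcal R\ge\frac1{36}\,\bar\Phi\Big(\frac{\Delta-4\epsilon}{2\sigma}\Big).$$

(b) If $\Delta\ge\sigma$ and $\tau\ge5$, then
$$\mathcal R\ge\frac1{480}\min\Big\{1,\frac{K\tau}{n}\Big\}.$$

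Both bounds hold for $\mathcal N(0,\sigma^2I_r)$ noise, even if the estimator is given centers within $\epsilon$ of the true ones.

Since $\mathcal R$ is nondecreasing in $\epsilon$, part (a) gives $\mathcal R\ge1/72$ for all $\epsilon\ge\Delta/4$. Part (b) shows that $\Delta^2\asymp\epsilon\sigma\sqrt r$ is the scale below which a polynomial error is unavoidable.

Up to slack and dimension terms, (A2) and (I1) ask that $\max\{\Gamma\Delta,\epsilon\}+\epsilon+\ell<\Delta/2$. The constants in this inequality cannot be improved.

**Proposition 3.3 (Sharpness of the conditions).** Fix $a\in[0,1/4]$, $\Gamma\in[0,1/2)$ and $\beta>0$ with $\max\{\Gamma,a\}+a+\beta>1/2$. There is $c>0$ with the following property. For all sufficiently large $\Delta/\sigma$, there are a perturbed two-component Gaussian mixture on the line and an initialization with
$$
\epsilon=a\Delta,\qquad \sigma\sqrt{2\log(1/\alpha)}=\beta\Delta,\qquad\Gamma_0=\Gamma,
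$$
such that $\mathbb P(\liminf_sA_s\ge c)\to1$ as $n\to\infty$.

### 3.4 Good initialization and the minimax rate

Fix $\gamma\in(0,1/8]$ and put $\rho=(1/4-\gamma)\Delta$. Both procedures below take $\Delta$, $N$ and $\gamma$ as inputs.

*Neighborhood procedure.* Let $B_i=\{i':\|y_i-y_{i'}\|<\Delta/2\}$ and $b=\gamma N/10$. Keep $i$ if more than $b$ indices $i'$ satisfy $|B_i\triangle B_{i'}|\le b$. Greedily choose a maximal family of kept indices whose sets $B_i$ have pairwise symmetric differences larger than $N$. Return the means $\bar y_{B_i}$ for this family. The cost is $O(n^3+n^2r)$.

*Search procedure.* Let $j_0=\lceil\gamma N/(2K)\rceil$. Find a partition $(\mathcal C'_k)_{k\in[K]}$ into parts of size at least $N$, and $\Delta$-separated points $\mu'_k$, such that $\|\bar y_J-\mu'_k\|\le\rho$ whenever $J\subset\mathcal C'_k$ and $|J|\ge j_0$. Return the means $\bar y_{\mathcal C'_k}$.

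**Proposition 3.4 (Initialization).** There is $C'=C'(\gamma)$ such that the following holds. Suppose $\epsilon\le(1/4-2\gamma)\Delta$, $N\ge C'K$ and $\Delta^2\ge C'\sigma^2\log(1/\alpha)$. With probability at least $1-\mathrm e^{-\Delta^2/\sigma^2}$, we have $\Gamma_0\le1/4$ after relabeling,

(a) for the neighborhood procedure, if $\Delta^2\ge C'\sigma^2r$;

(b) for the search procedure, if $\Delta^2\ge C'\sigma^2Kr/N$.

**Corollary 3.5 (Minimax rate).** Consider a sequence of problems with $\alpha\le1/(2K)$ and
$$
\frac NK\to\infty,\qquad\limsup\frac\epsilon\Delta<\frac14,\qquad\frac{\Delta^2/\sigma^2}{\log(1/\alpha)+Kr/N}\to\infty .
$$
Write $\mathcal I=(\Delta-4\epsilon)^2/8\sigma^2$.

(a) If $\tau\to0$, then $\mathcal R=\mathrm e^{-(1+o(1))\mathcal I}$.

(b) If $\tau\ge5$, then $\log(1/\mathcal R)=(1+o(1))\min\{\mathcal I,\log\frac{n}{K\tau}\}$. If in addition $K\tau/n\ge \mathrm e^{-c\mathcal I}$ for a fixed $c<1$, then $\mathcal R\asymp K\tau/n$.

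Lloyd's algorithm, started from the search procedure, attains these rates.

For example, take $K=2$, $\alpha=1/4$, $r=n$, $\Delta^2=\sigma^2\sqrt n$ and $\epsilon=\Delta/8$. Then $\mathcal R\asymp n^{-1/2}$, although $\mathrm e^{-\mathcal I}=\mathrm e^{-\sqrt n/32}$.

**Remark 3.3 (What remains open).** We do not determine the constant at which the term $K\tau/n$ appears, or whether (A3) is necessary. The search procedure is exhaustive. Thus the rate in Corollary 3.5 is shown to be attainable in polynomial time only when $\Delta^2\ge C'\sigma^2r$, or when a suitable start is supplied.

## 4 Applications

### 4.1 Estimated embeddings

Let $Y^*$ have rows $y_i^*$. Suppose an estimate $\hat Y$ satisfies $\|\hat YO-Y^*\|_{2\to\infty}\le\epsilon$ for some orthogonal $O$, with probability at least $1-\delta_0$. Lloyd's algorithm commutes with orthogonal maps, and the event in Theorem 3.1 covers all perturbations at once. The tail bound of that theorem therefore holds for $\hat Y$, with $\delta_0$ added to the failure probability.

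Taking $t=1$ gives a criterion for exact recovery. Suppose the hypotheses of Theorem 3.1 hold, $C\tau\le1$, and
$$
(1-\eta)(\Delta-4\epsilon)^2\ge8\sigma^2\big(\log(nK)+x\big).
$$
Then $A_s=0$ for all $s\ge s_0$, with probability at least $1-12\mathrm e^{1-x}-p_0-\delta_0$.

### 4.2 Community dynamic factor models

In [17, Section 4.6], factor loadings are estimated from a series of length $T$ with uniform error $\epsilon\asymp r\sqrt{\log(n\vee T)/T}$. Given that error bound, the clustering guarantee there requires
$$
\frac{T}{\log(n\vee T)}\gtrsim\max\Big\{\frac{Kr^2}{\alpha\Delta^2},\frac{r^4\sigma^2}{\Delta^4}\Big\}.
$$
In Theorem 3.1 it is enough that $\epsilon\le\Delta/8$ and $C\tau\le1$, provided $N\ge K$ and the noise and initialization conditions hold. The right side can therefore be replaced by $\max\{r^2/\Delta^2,\ r^3\sigma^2/\Delta^4\}$, which involves neither $K$ nor $\alpha$.

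## 5 Proof roadmap and technical challenges

### 5.1 Overview of the proof strategy

**Step 1: Geometry.** Centers that are each off by $\epsilon$ can bring a decision boundary $\epsilon$ closer to a true center. A point can be pushed a further $\epsilon$. The noise must cover the remaining margin $\Delta/2-2\epsilon$.

**Step 2: Summing over errors.** If $j$ points are misassigned, we add their $j$ margin inequalities. The sum exceeds its threshold with probability about $\exp(-j(\Delta/2-2\epsilon)^2/2\sigma^2)$, and there are at most $(\mathrm enK/j)^j$ choices of points and labels. This replaces the second-moment bounds that make the conditions of [7, 14, 17] polynomial in $K$.

**Step 3: Iteration.** The part of the center error caused by earlier mistakes is small enough that the error count shrinks by a factor $\kappa$ per iteration.

The decomposition of the center error follows [14, 17], and $L_s$ is a variant of the loss in [7]. Bounds over all small subsets were used for semidefinite relaxations in [6, 8]. The search procedure uses the notion of resilience from [18].

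### 5.2 Technical challenges

**(i) Data-dependent tilts.** The perturbations can tilt a boundary towards chosen noise vectors. We need a bound that is uniform over tilts and keeps the constant in the exponent. Its complexity term produces $\tau$.

**(ii) Noise in the cluster means.** Treating this noise as a further adversarial tilt would create a spurious polynomial error. We instead separate the $j$ points under study from the rest of each mean.

**(iii) Indistinguishable models.** Two clean samples that are coupled within distance $2\epsilon$ can both be moved to their midpoints. This device comes from the optimal-transport analysis of adversarial classification [3, 15]; see [4] for related estimation problems. Here the coupling must change the centers and the labels together. We use a quantile coupling for Theorem 3.2(a) and a reflection for Theorem 3.2(b).

## Appendix A Proof of the main result

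By scaling, we take $\sigma=1$ in all appendices.

### A.1 Notation and auxiliary quantities

Put
$$
m=\frac\Delta2-2\epsilon,\qquad \tilde m=\sqrt{1-\eta}\,m,\qquad\omega=\frac{\eta^2}{200},\qquad\delta=\frac{\omega^2}4,\qquad j_1=\lfloor\delta N\rfloor .
$$
Then $\lambda=K\mathrm e^{-\tilde m^2/2}$. For large $C$ we have $\kappa\le\delta$ and $j_1\ge\delta N/2$. By (A2), $\ell+\eta\Delta\le m\le\Delta/2$. Hence
$$
m-\tilde m\ge\frac{\eta m}2\ge100\,\omega\Delta,\qquad \tilde m^2-\ell^2\ge\eta\Delta m-\eta m^2\ge\frac{\eta^2\Delta^2}2. \tag{1}
$$
For integers $1\le j\le j_1$, let
$$
\omega_j=\sqrt\kappa+\sqrt{j/N}\le\omega,\qquad v_j=\sqrt{rj}+j\Delta=\Delta\sqrt{jN}\,\omega_j .
$$

For $0\le b\le\Delta/2$, let $\mathcal B(b)=\{c=(c_1,\dots,c_K):\max_k\|c_k-\mu_k\|\le b\}$. For $g\neq h$, define
$$
D_{gh}(c)=\|c_h-\mu_g\|+\|c_g-\mu_g\|,\qquad u_{gh}(c)=\frac{c_h-c_g}{D_{gh}(c)},
$$
and set $u_{gg}=0$.

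**Lemma A.1 (Margin).** Let $c,c'\in\mathcal B(b)$ and $g\ne h$.

(a) $D_{gh}(c)\ge\Delta/2$ and $\|u_{gh}(c)\|\le1$.

(b) $\|u_{gh}(c)-u_{gh}(c')\|\le(4/\Delta)(\|c_g-c'_g\|+\|c_h-c'_h\|)$.

(c) If $z_i=g$ and $\|y_i-c_h\|\le\|y_i-c_g\|$, then
$$
\langle w_i,u_{gh}(c)\rangle\ge\frac{\|\mu_h-\mu_g\|}{\Delta}\Big(\frac\Delta2-b-\epsilon\Big).
$$

*Proof.* Part (a) is the triangle inequality. For (b), write $u_{gh}(c)=v/D$ and $u_{gh}(c')=v'/D'$. Their difference is $(v-v')/D+(v'/D')(D'-D)/D$. Both $\|v-v'\|$ and $|D-D'|$ are at most $\|c_g-c_g'\|+\|c_h-c_h'\|$, so (a) gives the claim.

For (c), expanding the squares gives
$$
2\langle w_i+e_i,c_h-c_g\rangle\ge\|c_h-\mu_g\|^2-\|c_g-\mu_g\|^2 .
$$
Dividing by $2D_{gh}(c)$ yields
$$
\langle w_i+e_i,u_{gh}(c)\rangle\ge\tfrac12\big(\|c_h-\mu_g\|-\|c_g-\mu_g\|\big)\ge\tfrac12\|\mu_h-\mu_g\|-b .
$$
Now use $\langle e_i,u_{gh}(c)\rangle\le\epsilon$ and $\|\mu_h-\mu_g\|\ge\Delta$. ∎

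A *$j$-pattern* is a set $S\subset[n]$ with $|S|\le j$, together with labels $(h_i)_{i\in S}\in[K]^S$. There are at most $(\mathrm enK/j)^j$ of them. Write $S_k=\{i\in S:h_i=k\}$ and $\nu_k=n_k^{-1}\sum_{i\in\mathcal C_k}w_i$. With maxima over $j$-patterns and signs $\varsigma\in\{\pm1\}^S$, define
$$
F_j(b)=\max\sup_{c\in\mathcal B(b)}\sum_{i\in S}\langle w_i,u_{z_ih_i}(c)\rangle,
$$
$$
V_j=\max\Big(\sum_k\Big\|\sum_{i\in S_k}\varsigma_iw_i\Big\|^2\Big)^{1/2},\qquad Q_j=\max\sum_{i\in S}|\langle w_i,\nu_{h_i}\rangle| .
$$

### A.2 Technical concentration lemmas

We use four published results. Let $\xi$ be centered and $\mathrm{subG}(1)$, and let $x\ge0$. For a bounded set $U$, let $W(U)=\mathbb E\sup_{u\in U}\langle G,u\rangle$ with $G$ standard Gaussian. The constant $C_1\ge1$ is universal.

- **(F1)** For any matrix $M$, $\mathbb P(\|M\xi\|>\|M\|_F+\|M\|\sqrt{2x})\le \mathrm e^{-x}$. This follows from [9, Theorem 2.1].
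- **(F2)** For $\varrho>0$, $U$ contains a $\varrho$-net $U_0$ with $\varrho\sqrt{\log|U_0|}\le C_1W(U)$ (Sudakov; [19, Theorem 7.4.1]).
- **(F3)** If $0\in U$ and $\sup_{u\in U}\|u\|\le\varrho$, then $\sup_{u\in U}\langle\xi,u\rangle\le C_1(W(U)+\varrho\sqrt x)$ with probability at least $1-2\mathrm e^{-x}$ (Talagrand; [19, Theorems 8.5.5 and 8.6.1]).
- **(F4)** If one centered Gaussian process has $L^2$ increments no larger than those of another, then its expected supremum is no larger (Sudakov–Fernique; [19, Theorem 7.2.11]).

Any concatenation of distinct $w_i$ is $\mathrm{subG}(1)$, by independence.

**Lemma A.2 (Supremum with a sharp deviation constant).** There is a universal $C_0$ such that, if $\sup_{u\in U}\|u\|\le R$ and $\beta\in(0,1]$, then
$$
\mathbb P\Big(\sup_{u\in U}\langle\xi,u\rangle>(1+\beta)R\sqrt{2x}+\frac{C_0W(U)}\beta\Big)\le3\mathrm e^{-x}.
$$

*Proof.* Take the net in (F2) with $\varrho=\beta R/C_1$. By the Chernoff and union bounds, with probability at least $1-\mathrm e^{-x}$,
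$$
\max_{u\in U_0}\langle\xi,u\rangle\le R\sqrt{2x+2\log|U_0|}\le R\sqrt{2x}+\sqrt2\,C_1^2W(U)/\beta .
$$
The differences between points of $U$ and their nearest net points form a subset of $U-U$. This subset contains $0$, has radius at most $\varrho$, and has width at most $2W(U)$. By (F3) it contributes at most $2C_1W(U)+\beta R\sqrt x$, with probability at least $1-2\mathrm e^{-x}$. ∎

**Lemma A.3 (Uniform bound over tilts).** Let $1\le j\le n$, $b\le\Delta/2$, $\beta\in(0,1]$ and $a\ge0$. With probability at least $1-3(\mathrm enK\mathrm e^{-a^2/2}/j)^j$,
$$
F_j(b)\le(1+\beta)ja+\frac{12C_0b}{\beta\Delta}\sqrt{rj\min\{K,j\}} .
$$

*Proof.* Fix a pattern and put $u(c)=(u_{z_ih_i}(c))_{i\in S}$, so that $\|u(c)\|\le\sqrt j$. Let $q_k=|S\cap\mathcal C_k|+|S_k|$. Lemma A.1(b) gives
$$
\|u(c)-u(c')\|^2\le\frac{32}{\Delta^2}\sum_kq_k\|c_k-c_k'\|^2 .
$$
Apply (F4) with the comparison process $(\sqrt{32}/\Delta)\sum_k\sqrt{q_k}\langle G_k,c_k-\mu_k\rangle$, where the $G_k$ are independent standard Gaussian vectors. The $q_k$ sum to at most $2j$, and at most $\min\{K,2j\}$ of them are nonzero. Therefore
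$$
W\big(u(\mathcal B(b))\big)\le\frac{\sqrt{32}\,b\sqrt r}\Delta\sum_k\sqrt{q_k}\le\frac{12b}\Delta\sqrt{rj\min\{K,j\}} .
$$
Use Lemma A.2 with $x=ja^2/2$, and take a union bound over patterns. ∎

**Lemma A.4 (Good event at level $j$).** Let $1\le j\le j_1$, and suppose that $j\ge n\chi$ or $j=j_1$. Let $\mathcal E_j$ be the event
$$
F_j(\epsilon)\le j(\tilde m+\omega\Delta),\qquad V_j\le v_j,\qquad\max_k\|\nu_k\|\le\omega\Delta,\qquad Q_j\le2\omega j\Delta^2 .
$$
Then $\mathbb P(\mathcal E_j^c)\le7f_j$, where $f_j=(\mathrm en\lambda/j)^j$.

*Proof.* **Step 1: $F_j$.** Apply Lemma A.3 with $b=\epsilon$, $\beta=\omega$ and $a=\tilde m$. The failure probability is $3f_j$, and the last term of the bound equals
$$
\frac{12C_0}{\omega}\,j\Delta\sqrt{\frac{\tau\min\{K,j\}}j}.
$$
The fraction under the root is at most $1/C$ if $j\ge n\chi$. By (A3), it is at most $2/(\delta C)$ if $j=j_1$. For large $C$ the term is thus at most $\omega j\Delta/2$. Also $\omega j\tilde m\le\omega j\Delta/2$.

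In the remaining steps we take $x=j\Delta^2/2$. Since $\tilde m\le\Delta/2$ and $\Delta\ge C$, we have $2^j\mathrm e^{-x}\le \mathrm e^{-j\tilde m^2/2}$. A union of events of probability $\mathrm e^{-x}$, over all signed patterns or over $k\in[K]$, therefore has probability at most $f_j$.

**Step 2: $V_j$ and $\nu_k$.** The linear map $w\mapsto(\sum_{i\in S_k}\varsigma_iw_i)_k$ has Frobenius norm at most $\sqrt{rj}$ and spectral norm at most $\sqrt j$. By (F1), $V_j\le v_j$ except with probability $f_j$. Likewise $\max_k\|\nu_k\|\le\sqrt{r/N}+\Delta\sqrt{j/N}=\omega_j\Delta$ except with probability $f_j$.

**Step 3: $Q_j$.** Fix a signed pattern and let $\nu_k^S=n_k^{-1}\sum_{i\in\mathcal C_k\setminus S}w_i$. Then
$$
\sum_{i\in S}\varsigma_i\langle w_i,\nu_{h_i}\rangle=\sum_{i\in S}\varsigma_i\langle w_i,\nu^S_{h_i}\rangle+\sum_k\frac1{n_k}\Big\langle\sum_{i\in S_k}\varsigma_iw_i,\sum_{i\in S\cap\mathcal C_k}w_i\Big\rangle .
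$$
When $V_j\le v_j$, Cauchy–Schwarz bounds the second sum by $v_j^2/N\le\omega^2j\Delta^2$.

Conditionally on $(w_i)_{i\notin S}$, the first sum is $\mathrm{subG}(R^2)$ with $R^2=\sum_k|S_k|\|\nu_k^S\|^2$. The blocks of the map $w\mapsto(\sqrt{|S_k|}\,\nu_k^S)_k$ involve disjoint sets of samples. Its Frobenius norm is thus at most $\sqrt{rj/N}$, and its spectral norm is at most $\sqrt{j/N}$. By (F1), $R\le v_j/\sqrt N\le\omega\Delta\sqrt j$ except with probability $\mathrm e^{-x}$. Outside a further event of probability $\mathrm e^{-x}$, the first sum is at most $R\sqrt{2x}\le\omega j\Delta^2$. The union bound costs $2f_j$, which brings the total to $7f_j$. ∎

### A.3 One-step bound for Lloyd's iterates

For a labeling $\hat z$, put $d_i=\|\mu_{\hat z_i}-\mu_{z_i}\|/\Delta$. Each misassigned point has $d_i\ge1$, which gives the following observation.

$(\ast)$ *If $\sum_{i\in S}d_i<j$ for every set $S$ of at most $j$ misassigned points, then $\sum_{i=1}^nd_i<j$.*

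Indeed, there cannot be $j$ misassigned points, so we may take $S$ to be all of them.

**Lemma A.5 (Contraction).** Let $1\le j,j'\le j_1$ with $j\ge\kappa j'/2$. Suppose the centers $\hat\mu_k^{(s)}$ are the cluster means of $\hat z^{(s)}$. On $\mathcal E_j\cap\mathcal E_{j'}$, the inequality $L_s\le j'$ implies $L_{s+1}<j$.

*Proof.* **Step 1: The centers.** Let $S'$ be the set misassigned by $\hat z^{(s)}$, and let $\hat n_k$ be the estimated cluster sizes. Then $|S'|\le j'$ and $\hat n_k\ge n_k/2$. Let $a_k$ be the mean of the $e_i$ over the $k$th estimated cluster. Writing $c_k=\hat\mu_k^{(s)}$, we have
$$
c_k=c_k^\circ+\zeta_k,\qquad c_k^\circ=\mu_k+a_k,\qquad\zeta_k=\frac{n_k}{\hat n_k}\nu_k+\varphi_k,
$$
where
$$
\hat n_k\varphi_k=\sum_{i\in S':\,\hat z_i^{(s)}=k}(\mu_{z_i}-\mu_k+w_i)-\sum_{i\in S'\cap\mathcal C_k}w_i .
$$
Clearly $c^\circ\in\mathcal B(\epsilon)$. With $\|\varphi\|^2=\sum_k\|\varphi_k\|^2$,
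$$
\|\varphi\|\le\frac2N(\Delta L_s+2V_{j'})\le\frac{6v_{j'}}N\le6\omega\Delta .
$$
Hence $\|\zeta_k\|\le8\omega\Delta$. Since $\kappa j'\le2j$, we also have
$$
V_j\|\varphi\|\le6\Delta^2\omega_{j'}\sqrt{jj'}\,\omega_j\le6\omega\Delta^2\Big(\sqrt{j\kappa j'}+j\sqrt{j'/N}\Big)\le12\omega j\Delta^2 . \tag{2}
$$

**Step 2: One misassigned point.** Suppose $z_i=g$ and $\hat z_i^{(s+1)}=h\ne g$. Lemma A.1(c), with $b=\epsilon+8\omega\Delta\le\Delta/2$, gives
$$
\langle w_i,u_{gh}(c)\rangle\ge d_i(m-8\omega\Delta)>0 .
$$
Write $D=D_{gh}(c)$ and $D^\circ=D_{gh}(c^\circ)\ge\Delta/2$. Then $D\ge D^\circ-16\omega\Delta\ge(1-32\omega)D^\circ$, and
$$
\frac D{D^\circ}u_{gh}(c)=u_{gh}(c^\circ)+\frac{\zeta_h-\zeta_g}{D^\circ}.
$$
As $m\le\Delta/2$, it follows that
$$
d_i(m-24\omega\Delta)\le\langle w_i,u_{gh}(c^\circ)\rangle+\frac2\Delta\big(|\langle w_i,\zeta_h\rangle|+|\langle w_i,\zeta_g\rangle|\big). \tag{3}
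$$

**Step 3: Summation.** For every $j$-pattern, Cauchy–Schwarz and (2) give
$$
\sum_{i\in S}|\langle w_i,\zeta_{h_i}\rangle|\le2Q_j+V_j\|\varphi\|\le16\omega j\Delta^2 .
$$
Let $S$ be a set of at most $j$ points misassigned by $\hat z^{(s+1)}$. Sum (3) over $S$, and apply the last bound once with $h_i=\hat z_i^{(s+1)}$ and once with $h_i=z_i$. We obtain
$$
(m-24\omega\Delta)\sum_{i\in S}d_i\le F_j(\epsilon)+64\omega j\Delta\le j(\tilde m+65\omega\Delta)<j(m-24\omega\Delta),
$$
where the last inequality uses (1). Now apply $(\ast)$. ∎

### A.4 Main proof of Theorem 3.1

**Step 1: The first assignment.** Under (I2) we have $L_0\le j_1$, so Lemma A.5 gives $L_1<j_1$ on $\mathcal E_{j_1}$.

Under (I1), apply Lemma A.3 with $j=j_1$, $b=\Gamma\Delta$, $\beta=\eta/4$ and $a=m_0/(1+\eta/2)$. For large $C$,
$$
\frac{F_{j_1}(\Gamma\Delta)}{j_1}\le\Big(1-\frac\eta5\Big)m_0+\frac{48C_0}\eta\,\Gamma\sqrt{\frac{2Kr}{\delta N}}<m_0 .
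$$
Lemma A.1(c) and $(\ast)$ then give $L_1<j_1$. Since $K/\alpha=\mathrm e^{\ell^2/2}$ and $\ell\le m_0/(1+\eta)$, the failure probability is at most
$$
3\Big[\frac{2\mathrm e}\delta\exp\Big(-\frac{m_0^2}2\big\{(1+\eta/2)^{-2}-(1+\eta)^{-2}\big\}\Big)\Big]^{j_1}\le3\mathrm e^{-Nm_0^2/C}.
$$
The last inequality uses $m_0\ge C$.

**Step 2: Iteration.** Put $t'=\min\{t,j_1\}$ and $j_s=\max\{t',\lceil\kappa^{s-1}j_1\rceil\}$. For $y>0$ we have $\kappa\lceil y\rceil\le\kappa y+1\le2\lceil\kappa y\rceil$, so $j_{s+1}\ge\kappa j_s/2$. Work on the intersection of the event in Step 1 with $\bigcap_{j=t'}^{j_1}\mathcal E_j$. By Lemma A.5 and induction, $L_s<j_s$ for all $s\ge1$. When $s\ge s_0$ we have $\kappa^{s-1}N\le1$, and therefore $nA_s\le L_s<t'\le t$. The events used depend only on the $w_i$.

**Step 3: The probability.** Lemma A.4 applies to every $j\in[t',j_1]$. Suppose first that $t\le j_1$. We may assume $f_t\le1$, as otherwise there is nothing to prove. For $j\ge t$ we then have $f_j\le f_t(t/j)^j\le f_t\,\mathrm e^{t-j}$. Thus $\sum_{j\ge t}7f_j\le12f_t$.

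If $t>j_1$, only $\mathcal E_{j_1}$ is needed. By (1), $\lambda\le\alpha \mathrm e^{-\eta^2\Delta^2/4}$. Since $\Delta\ge C$ and $m_0\le\Delta/2$,
$$
7f_{j_1}\le7\Big(\frac{2\mathrm e}\delta \mathrm e^{-\eta^2\Delta^2/4}\Big)^{j_1}\le7\mathrm e^{-Nm_0^2/C}.
$$
This proves the tail bound in both cases.

**Step 4: The expectation.** Sum $\mathbb P(n\sup_{s\ge s_0}A_s\ge t)$ over $t\in[n]$. The indices with $t<n\chi$ or $t\le2\mathrm en\lambda$ contribute at most $n\chi+2\mathrm en\lambda$. Every other index has $f_t\le \mathrm en\lambda\,2^{1-t}$, so these contribute at most $24\mathrm en\lambda+np_0$. Finally, $26\mathrm e<71$. ∎

## Appendix B Proofs of the lower bounds

### B.1 Reduction to a coupling

Suppose $(\mu,z,w)$ and $(\mu',z',w')$ are two random admissible instances on one probability space. Assume that in each instance the noise vectors are independent standard Gaussians, independent of its centers and labels. Assume also that the clean samples $x_i=\mu_{z_i}+w_i$ and $x_i'=\mu'_{z_i'}+w_i'$ satisfy $\|x_i-x_i'\|\le2\epsilon$ for all $i$.

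Then $y_i=(x_i+x_i')/2$ is an admissible observation of either instance. The loss $A$ satisfies the triangle inequality, and the worst-case risk is at least each of the two average risks. Hence
$$
\mathcal R\ge\tfrac12\,\mathbb E\,A(z,z'). \tag{4}
$$
Both constructions below have $\|\mu_k-\mu_k'\|\le2\epsilon$. Revealing $(\mu_k+\mu_k')/2$ to the estimator does not affect (4), which proves the last sentence of Theorem 3.2.

Let $B=\lfloor2n/(3K)\rfloor$. Since $n\ge6K$, we have $B\ge n/(2K)\ge N$. Group the clusters into $\lfloor K/2\rfloor\ge K/3$ pairs, and place the pairs, and any unpaired cluster, far apart. Each pair receives at most $B$ *free* points. All other points are *anchors*, with fixed labels $z_i=z_i'$ and shared noise $w_i=w_i'$. There are enough points to give each cluster at least $B$ anchors.

The anchors enforce the size constraint, and they satisfy $\|x_i-x_i'\|\le2\epsilon$. A permutation that moves a label of some pair mismatches at least $B$ anchors of that pair. The identity is therefore optimal, and
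$$
nA(z,z')=|\{i:z_i\ne z_i'\}|. \tag{5}
$$
It remains to describe one pair, translated to the origin. Different pairs are independent.

### B.2 Proof of Theorem 3.2(a)

We work in the first coordinate, and let the instances share the noise in the others. Put $m=\Delta/2-2\epsilon\ge0$, $M=\Delta/2+2\epsilon$, and
$$
q=\bar\Phi(m)-\bar\Phi(M)\in[0,\tfrac12],\qquad\pi_\pm=\frac{1\pm q}2 .
$$
The first instance has centers $(-\Delta/2+\epsilon,\ \Delta/2+\epsilon)$, and its $B$ free labels are drawn with weights $(\pi_+,\pi_-)$. The second has centers $(-\Delta/2-\epsilon,\ \Delta/2-\epsilon)$ and weights $(\pi_-,\pi_+)$. Let $F_1$ and $F_2$ be the distribution functions of a free point in the two instances. With $H_a(x)=\Phi(x+a)-\Phi(x-a)$, direct substitution gives
$$
F_1(x+\epsilon)-F_2(x-\epsilon)=qH_{\Delta/2}(x),\qquad F_2(x+\epsilon)-F_1(x-\epsilon)=\pi_-H_M(x)-\pi_+H_m(x).
$$
The first difference is nonnegative. For the second, note that
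$$
H_a(x)=2\phi(x)\int_0^a\mathrm e^{-v^2/2}\cosh(xv)\,dv
$$
and that $\cosh(xv)$ is nondecreasing in $v\ge0$. Consequently
$$
\frac{H_m(x)}{H_M(x)}\le\frac{H_m(0)}{H_M(0)}=1-\frac{2q}{H_M(0)}\le1-2q\le\frac{\pi_-}{\pi_+}.
$$
So the second difference is also nonnegative, and $|F_1^{-1}-F_2^{-1}|\le2\epsilon$ on $(0,1)$.

For each free point, draw a uniform variable $U_i$ and set $x_i=F_1^{-1}(U_i)$ and $x_i'=F_2^{-1}(U_i)$. Given $U_i$, draw $z_i$ and $z_i'$ independently from their conditional laws given $x_i$ and $x_i'$. This is a coupling of the required kind.

The marginal laws of the labels give $\mathbb P(z_i\ne z_i')\ge q$. Moreover, $z_i'$ is a randomized guess of $z_i$ based on $x_i$. Its error is at least the Bayes error of the first mixture, which is at least $2\pi_-\bar\Phi(\Delta/2)\ge\bar\Phi(M)/2$. Hence
$$
\bar\Phi(m)=q+\bar\Phi(M)\le3\,\mathbb P(z_i\ne z_i').
$$
There are at least $n/6$ free points, so (4) and (5) give $\mathcal R\ge\bar\Phi(m)/36$. ∎

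### B.3 Proof of Theorem 3.2(b)

The hypotheses give $r\ge16\tau\ge80$. Use $t=\min\{\lfloor\tau/5\rfloor,B\}\ge1$ free points. Let $\theta$ be uniform on the sphere of radius $\Delta/2$, and let the centers be $-\theta$ and $\theta$. All free points share an independent uniform label $\varsigma\in\{\pm1\}$, so that $x_i=\varsigma\theta+w_i$.

Put $v=\sum_{i\le t}x_i$. With respect to the product of uniform, counting and Lebesgue measures, $(\theta,\varsigma,x)$ has density proportional to
$$
\exp\Big(-\frac12\sum_{i\le t}\|x_i\|^2+\varsigma\langle\theta,v\rangle\Big).
$$
On the event $E=\{|\langle\theta,v\rangle|\le\epsilon\|v\|\}$, define
$$
\theta'=\theta-\frac{2\langle\theta,v\rangle}{\|v\|^2}v,\qquad\varsigma'=-\varsigma,\qquad x'=x .
$$
Off $E$, change nothing. For fixed $x$, the reflection preserves the uniform measure, the event $E$ and the product $\varsigma\langle\theta,v\rangle$. Thus $(\theta',\varsigma',x')$ has the same law as $(\theta,\varsigma,x)$. Also $\|\theta-\theta'\|\le2\epsilon$. We have a coupling of the required kind, and all $t$ free labels differ on $E$.

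To bound $\mathbb P(E)$, write $v/\sqrt t=\varsigma\sqrt t\,\theta+G$ with $G$ standard Gaussian. Split $G$ into its coordinate $G_1$ along $\theta$ and its orthogonal part $G_\perp$. We have $\mathbb P(|G_1|\le1)>2/3$. The Paley–Zygmund inequality gives $\mathbb P(\|G_\perp\|^2\ge(r-1)/4)\ge3/16$. These events are independent. When both occur,
$$
\frac{|\langle\theta,v\rangle|}{\sqrt t}\le\frac{\sqrt t\,\Delta^2}4+\frac\Delta2\le\frac34\sqrt t\,\Delta^2\le\frac{3\epsilon\sqrt r}{4\sqrt5}\le\epsilon\sqrt{\frac r8}\le\frac{\epsilon\|v\|}{\sqrt t}.
$$
So $\mathbb P(E)\ge1/8$. By (4) and (5),
$$
\mathcal R\ge\frac{Kt}{48n}\ge\frac K{48n}\min\Big\{\frac\tau{10},\frac n{2K}\Big\}\ge\frac1{480}\min\Big\{1,\frac{K\tau}n\Big\}.\qquad∎
$$

### B.4 Proof of Proposition 3.3

Choose $p\in(0,1/2)$ and $\beta'\in(0,\beta)$ with $\frac12-\max\{\Gamma,a\}-a+p<\beta'$. Put $\lceil n\alpha\rceil$ points in a cluster centered at $\Delta$, where $\alpha=\mathrm e^{-\beta^2\Delta^2/2}$, and the rest in a cluster centered at $0$. Set $e_i=\epsilon$ on a fixed fraction $p$ of the large cluster, and $e_i=-\epsilon$ on all other points. Start from the centers $-\Gamma\Delta$ and $(1-\Gamma)\Delta$.

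The midpoint of the two centers starts at $\vartheta_0=(\frac12-\Gamma)\Delta$ and evolves by $\vartheta_{s+1}=\psi_n(\vartheta_s)$. Here $\psi_n(\vartheta)$ is the average of the sample means on the two sides of $\vartheta$. This map is nondecreasing on the range of the data, which covers any fixed interval with probability tending to one. At each fixed $\vartheta$ it converges in probability to
$$
\psi(\vartheta)=\tfrac12\big(\mathbb E[Y\mid Y\le\vartheta]+\mathbb E[Y\mid Y>\vartheta]\big),
$$
where
$$
Y\sim(1-\alpha)\big[p\,\mathcal N(\epsilon,1)+(1-p)\,\mathcal N(-\epsilon,1)\big]+\alpha\,\mathcal N(\Delta-\epsilon,1).
$$
We have $-\epsilon\le\mathbb EY\le-\epsilon+2p\epsilon+\alpha\Delta$, and $\mathbb EY$ lies between the two conditional means. For $X\sim\mathcal N(\mu,1)$ we use $\mathbb E[X\mid X>\vartheta]\le\max\{\mu,\vartheta\}+1$ and its mirror image. For large $\Delta$, these facts give three inequalities.

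1. $\psi(\Delta/2)\le\frac12(-\epsilon+2p\epsilon+\alpha\Delta+\Delta-\epsilon+1)<(\frac12-a+p)\Delta$.
2. For integers $4\le k\le\beta'\Delta+1$, the small cluster has conditional weight at most $\alpha/((1-\alpha)p\bar\Phi(k))=o(1/\Delta)$ given $Y>\epsilon+k$, uniformly in $k$. Hence $\psi(\epsilon+k)\le\frac12(\epsilon+k+1)+o(1)<\epsilon+k-1$.
3. $\psi(-\epsilon-4)\ge-\epsilon-\frac52>-\epsilon-4$.

Fix such a $\Delta$. With probability tending to one, these finitely many strict inequalities hold for $\psi_n$. If $\Gamma\ge a$, then $\vartheta_0\le\epsilon+\beta'\Delta$. Otherwise the first inequality and monotonicity give $\vartheta_1\le\epsilon+\beta'\Delta$. By the other two inequalities, $\vartheta_s\in[-\epsilon-4,\epsilon+4]$ for all large $s$. With probability tending to one, at least $np\bar\Phi(4)/3$ points of the large cluster lie on each side of this interval. The claim follows with $c=p\bar\Phi(4)/3$. ∎

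## Appendix C Proofs for initialization

### C.1 Proof of Proposition 3.4

For $j=\lceil b\rceil$ and for $j=j_0$, we have $\mathrm en/j\le10\mathrm e/(\gamma\alpha^2)$ and $j\ge\gamma C'/10$. For large $C'$ it follows that
$$
(\mathrm en/j)^j\mathrm e^{-j\gamma^2\Delta^2/8}\le \mathrm e^{-\Delta^2}. \tag{6}
$$

**Part (a).** Call $i$ good if $\|w_i\|\le\gamma\Delta$, so that $\|y_i-\mu_{z_i}\|\le\rho$. By (F1), each index is bad with probability at most $\mathrm e^{-\gamma^2\Delta^2/8}$. By independence and (6), at most $b$ indices are bad, with the stated probability.

Let $\mathcal G_k$ be the good part of $\mathcal C_k$. Two good points are at distance less than $\Delta/2$ exactly when they share a cluster. Thus every good index is kept. Every kept index $i$ has $|B_i\triangle B_{i'}|\le b$ for some good $i'$, and hence $|B_i\triangle\mathcal G_k|\le2b$ for some $k$.

Two kept sets with the same $k$ differ in at most $4b<N$ points. Two with different $k$ differ in at least $2N-6b>N$ points. The procedure therefore selects exactly one set for each $k$. That set has diameter at most $\Delta$ and meets $\mathcal G_k$, so
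$$
\|\bar y_{B_i}-\mu_k\|\le\rho+\frac{2b}{N-3b}\Delta\le\frac\Delta4 .
$$

**Part (b).** By (F1) and (6), with the stated probability $\|\bar w_J\|\le\gamma\Delta$ for all $J$ of size $j_0$. Averaging over subsets extends this to all larger $J$. The true partition and centers are then feasible.

Take any feasible solution, and link $k$ to $g$ if $|\mathcal C'_k\cap\mathcal C_g|\ge j_0$. A link implies $\|\mu_k'-\mu_g\|\le2\rho<\Delta/2$. Both families of centers are $\Delta$-separated, so the links form a matching. Since $Kj_0\le\gamma N$, every $k$ is linked. After relabeling, $|\mathcal C_k'\setminus\mathcal C_k|\le Kj_0$.

Choose $J$ of size $Kj_0$ with $\mathcal C_k'\setminus\mathcal C_k\subset J\subset\mathcal C_k'$. The mean over $J$ is within $3\rho$ of $\mu_k$. The set $\mathcal C_k'\setminus J$ lies in $\mathcal C_k$ and has at least $j_0$ points, so its mean is within $\rho$ of $\mu_k$. Hence $\|\bar y_{\mathcal C_k'}-\mu_k\|\le\rho+2\gamma\rho\le\Delta/4$. ∎

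### C.2 Proof of Corollary 3.5

Choose $\gamma$ such that $\epsilon\le(1/4-2\gamma)\Delta$ eventually, and fix $\eta\in(0,\gamma)$. We have $\ell=o(\Delta)$, $K\kappa\to0$ and $K\tau/N\le K\kappa$. Thus (A1)–(A3) hold eventually. The inequality for $m_0$ in (I1) also holds eventually with $\Gamma=1/4$, because $m_0\ge2\gamma\Delta$.

Moreover, $\mathcal I\to\infty$, $\log K=o(\mathcal I)$, and $p_0\le \mathrm e^{-\Delta^2}$ eventually. Proposition 3.4(b) and Theorem 3.1 therefore bound the worst-case risk of the initialized algorithm by
$$
71\lambda+\chi+2\mathrm e^{-\Delta^2}\le \mathrm e^{-(1-2\eta)\mathcal I}+\chi .
$$
Theorem 3.2 gives $\mathcal R\ge\bar\Phi(\sqrt{2\mathcal I})/36=\mathrm e^{-(1+o(1))\mathcal I}$. When $\tau\ge5$ it also gives $\mathcal R\ge K\tau/(480n)$, since $K\tau/n\to0$. If $\tau\to0$, then $\chi=0$ eventually. As $\eta$ is arbitrary, the statements about exponents follow. For the last claim in (b), fix $\eta$ with $1-2\eta\ge c$. ∎
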